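\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the Schur properties of gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roosta-Khorasani and Sz\'ekely gave explicit tail regions in which the distribution function of a non-negative weighted sum of i.i.d.\ gamma random variables is Schur concave or Schur convex in the weights. We give a short, self-contained proof of their theorem, with the same constants. Their variational analysis of the mode is replaced by two explicit bounds, valid for every finite gamma convolution whose shapes sum to more than one. The bounds, and the unimodality they use, follow from one integral identity and an exponential change of measure.
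\end{abstract}

\noindent\textbf{Keywords}: majorization; gamma convolution; mode; exponential tilting; tail probabilities.

\medskip
\noindent\textbf{MSC 2020}: Primary 60E15; secondary 60E07

\section{Introduction and Main Result}

Weighted sums of independent gamma random variables include the non-negative quadratic forms in centered Gaussian vectors and the sums of independent exponential lifetimes. When the total weight is fixed, one expects a less even allocation of it to make both tails heavier. Bock et al.~\cite{bock} and Diaconis and Perlman~\cite{dp} began the study of where this is true.

Write $Gamma(\alpha,\beta)$ for the law with density $\beta^{\alpha}x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$ on $(0,\infty)$. For independent $X_1,\ldots,X_n$ with this law and non-negative weights $\bm\lambda=(\lambda_1,\ldots,\lambda_n)$, put
\[
P(\bm\lambda;\alpha,\beta,x):=\Pr\Big(\sum_{i=1}^n\lambda_iX_i<x\Big).
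\]
Following~\cite{rs}, the notation $\bm\mu\prec\bm\lambda$ means that $\lambda_1\ge\cdots\ge\lambda_n\ge0$, that $\mu_1\ge\cdots\ge\mu_n>0$, and that
\begin{equation}\label{major}
S_j:=\sum_{i=1}^j(\lambda_i-\mu_i)\ge0\quad(1\le j<n),\qquad S_n=0.
\end{equation}
This is the majorization order~\cite{mo}. We denote the common sum of the two vectors by $s$.

For $n\ge3$ and positive weights, the comparisons in~\cite{bock} hold for $x>(n\alpha+1)\lambda_1/\beta$ and for $x<(n\alpha+1)\lambda_n/\beta$. Bakirov~\cite{bakirov} obtained the upper tail region $x>2s$ when $\alpha=\beta=1/2$. Roosta-Khorasani and Sz\'ekely then gave the following regions, which depend on the weights only through $s$.

\begin{theorem}[{\cite[Theorem 1]{rs}}]\label{main}
Suppose that $\alpha,\beta>0$ and $\bm\mu\prec\bm\lambda$. Then
\[
P(\bm\mu;\alpha,\beta,x)\ge P(\bm\lambda;\alpha,\beta,x)\quad\text{for }x>\frac{(2\alpha+1)s}{2\beta}.
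\]
The reverse inequality holds for $x<\alpha s/\beta$ when $n=2$, and for $x<(\alpha-1)s/\beta$ when $n\ge3$ and $\alpha>1$.
\end{theorem}

Our contribution is a new proof. A known differentiation formula reduces Theorem~\ref{main} to finding the sign of the derivative of an auxiliary density. In~\cite{rs} this is done by optimizing the mode of that density over all weights. We use the following criterion instead.

\begin{theorem}\label{mode}
Let $Z=\sum_{i=1}^n\nu_iG_i$, where $\nu_i>0$, the $G_i\sim Gamma(a_i,1)$ are independent, and $\sum_ia_i>1$. Let $f$ be the density of $Z$, let $M=\sum_ia_i\nu_i$ be its mean, and let $\theta=\max_i\nu_i$. For $x>0$,
\begin{enumerate}
\item[(i)] $f'(x)\ge0$ if $x\le M-\theta$;
\item[(ii)] $f'(x)\le0$ if $\displaystyle\sum_{i=1}^n\frac{a_i\nu_i}{x+\nu_i}\le1$.
\end{enumerate}
\end{theorem}

The idea behind (ii) is that $xf(x)$ decreases to the right of the mean, for every density of this kind, and that the class is closed under exponential tilting. The constant in the upper tail of Theorem~\ref{main} then comes from a tangent line inequality.

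Section~\ref{examples} has two examples. Section~\ref{discuss} compares the argument with earlier work and records a larger lower tail region. All proofs are in the Appendix. They use only calculus and the uniqueness theorem for Laplace transforms.

\section{Examples}\label{examples}

\subsection{Accuracy of the Mode Bounds}

Theorem~\ref{mode} places the mode of $Z$ between $M-\theta$ and the positive root of $\sum_ia_i\nu_i/(x+\nu_i)=1$. If all the $\nu_i$ equal $\theta$, both bounds are $(\sum_ia_i-1)\theta$, which is the exact mode. For two exponentials with means $1$ and $b\in(0,1)$, the bounds are $b$ and $\sqrt b$, and the mode is $b\log(1/b)/(1-b)$. At $b=1/2$ the upper bound is about $0.707$ and the mode is about $0.693$.

\subsection{Gaussian Trace Estimation}

Let $A$ be a positive semi-definite matrix with eigenvalue vector $\bm\lambda$. The average of $\mathbf w^{t}A\mathbf w$ over $N$ independent standard Gaussian vectors $\mathbf w$ estimates the trace $s$, and its distribution function is $P(\bm\lambda;N/2,N/2,\cdot)$. Let $B$ have eigenvalue vector $\bm\mu\prec\bm\lambda$, and let $0<\varepsilon<1$. It is observed in~\cite{rs} that, for $N>2/\varepsilon$, an estimate below $(1-\varepsilon)s$ is at least as likely for $A$ as for $B$. By Corollary~\ref{lower} below, $N\ge2\lambda_1/(\varepsilon s)$ suffices. The required sample size is thus divided by the effective rank $s/\lambda_1$.

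\section{Discussions and Further Extensions}\label{discuss}

The argument relates to earlier work as follows.

\begin{itemize}
\item The proof in~\cite{rs} imports a unimodality theorem from~\cite{sb} and a bound on the mode of a sum of two gamma variables from~\cite{rsa}. It proves that the mode is monotone in the scale of an exponential summand. It then studies the extreme modes through the implicit function theorem, derivatives of densities up to third order, and a perturbation of the weights. We prove the unimodality we need in one paragraph, and the other steps do not arise. The cases $n=2$ and $n\ge3$ are treated together.

\item The reduction to an auxiliary density, formula~\eqref{schur} below, is not new. It appears in~\cite{rs} and in~\cite[Lemma 2]{yu}; see also~\cite{sb}. Hallman~\cite{hallman} reproves this reduction and takes the bounds on the mode from~\cite{rs}. Yu~\cite{yu} settles the related question of whether the two distribution functions cross only once: they do for $\alpha\ge1$, and need not for $\alpha<1$.

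\item Lemma~\ref{identity} is a form of the classical integral equation for self-decomposable densities, and Lemma~\ref{unimodal} is essentially a special case of the unimodality results of Wolfe~\cite{wolfe} and Sato and Yamazato~\cite{sy}. Arguing from this equation at a zero of $f'$ is an idea from that literature, where it is also used to bound modes. Theorem~\ref{mode}(i) is a bound of that type.

\item Exponential tilting and integration against a function with one sign change are standard devices. We have not found elsewhere their combination in Theorem~\ref{mode}(ii), or its use for Theorem~\ref{main}.
\end{itemize}

The same proof gives a lower tail region for every shape, although the region can be empty when $\alpha\le1$.

\begin{corollary}\label{lower}
Suppose that $n\ge2$, $\alpha,\beta>0$ and $\bm\mu\prec\bm\lambda$. Then
\[
P(\bm\mu;\alpha,\beta,x)\le P(\bm\lambda;\alpha,\beta,x)\quad\text{for }0<x\le\frac{\alpha s-\lambda_1+\lambda_{n-1}+\lambda_n}{\beta}.
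\]
\end{corollary}

This contains both lower tail statements of Theorem~\ref{main}. A lower tail region ending at $(\alpha s-\lambda_1)/\beta$ is the one predicted by the lower half of~\cite[Conjecture 1]{hallman}. We make no claim about the upper half of that conjecture.

\appendix
\section{Proof}

Let $Z$, $f$, $M$ and $\theta$ be as in Theorem~\ref{mode}, and put $a=\sum_ia_i>1$. Rescaling the convolution integral to the unit simplex gives
\[
f(x)=Cx^{a-1}\,\mathbb E\exp\Big(-x\sum_i\frac{W_i}{\nu_i}\Big),\qquad x>0,
\]
where $C>0$ and $(W_1,\ldots,W_n)$ is Dirichlet with parameters $a_1,\ldots,a_n$. Hence $f$ is positive and analytic on $(0,\infty)$, $f(0+)=0$, and $f'$ is positive and integrable near $0$. The Laplace transforms of $f$ and $f'$ are $L(z)=\prod_i(1+\nu_iz)^{-a_i}$ and $zL(z)$, for $z>0$. Define
\[
K(u):=\sum_ia_i\nu_ie^{-u/\nu_i},\qquad k(u):=-K'(u)=\sum_ia_ie^{-u/\nu_i}.
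\]

\begin{lemma}\label{identity}
For every $x>0$,
\begin{align}
(M-x)f(x)&=\int_0^xf'(y)K(x-y)\,dy,\label{id1}\\
f(x)+xf'(x)&=\int_0^xf'(y)k(x-y)\,dy.\label{id2}
\end{align}
\end{lemma}

\begin{proof}
The two sides of~\eqref{id1} are continuous, and their Laplace transforms agree:
\[
ML(z)+L'(z)=zL(z)\sum_i\frac{a_i\nu_i^2}{1+\nu_iz}.
\]
Differentiating~\eqref{id1} and using $K(0)=M$ gives~\eqref{id2}.
\end{proof}

\begin{lemma}\label{unimodal}
There is an $m>0$ such that $f'\ge0$ on $(0,m]$ and $f'<0$ on $(m,\infty)$.
\end{lemma}

\begin{proof}
Let $m=\inf\{x>0:f'(x)<0\}$. It is positive because $f'>0$ near $0$, and finite because $f$ is integrable. We have $f'\ge0$ on $(0,m]$ and $f'(m)=0$, and by analyticity $f'<0$ just to the right of $m$.

Suppose that $f'$ has a zero beyond $m$. Let $x$ be the first one, and put $c=k(x-m)$. Since $k$ is strictly decreasing, $f'(y)[k(x-y)-c]\le0$ for $0<y<x$, with strict inequality for $y>m$. Integrating and using~\eqref{id2} gives $f(x)<cf(x)$, so $c>1$. Therefore $k(x-y)>1$ for $m<y<x$. Now~\eqref{id2}, applied at $x$ and at $m$, gives the contradiction
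\begin{align*}
0=xf'(x)&=\int_0^xf'(y)[k(x-y)-1]\,dy<\int_0^mf'(y)[k(x-y)-1]\,dy\\
&\le\int_0^mf'(y)[k(m-y)-1]\,dy=mf'(m)=0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{mean}
We have $M-\theta\le m<M$, and $f(x)+xf'(x)\le0$ for all $x\ge M$.
\end{lemma}

\begin{proof}
Since $0<K\le\theta k$, identities~\eqref{id1} and~\eqref{id2} at $x=m$ give
\[
0<(M-m)f(m)\le\theta f(m),
\]
which is the first claim.

By the Cauchy--Schwarz inequality, $KK''\ge(K')^2$, so the positive function $k/K$ is non-increasing. Let $x\ge M$, so that $x>m$, and put $c=k(x-m)/K(x-m)$. Lemma~\ref{unimodal} shows that
\[
f'(y)\,[k(x-y)-cK(x-y)]\le0,\qquad0<y<x.
\]
Integrating and using Lemma~\ref{identity}, we get $f(x)+xf'(x)\le c(M-x)f(x)\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{mode}}

Part (i) holds because $M-\theta\le m$. For (ii), fix $x$ and consider the tilted density
\[
g(y):=\frac{e^{-y/x}f(y)}{L(1/x)}.
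\]
Its Laplace transform is $L(z+1/x)/L(1/x)$, so it is the density of $\sum_i\tilde\nu_iG_i$ with $\tilde\nu_i=x\nu_i/(x+\nu_i)$. The hypothesis of (ii) says exactly that the mean $\sum_ia_i\tilde\nu_i$ is at most $x$. Lemma~\ref{mean}, applied to $g$, gives
\[
0\ge g(x)+xg'(x)=\frac{xf'(x)}{e\,L(1/x)}.
\]
Thus $f'(x)\le0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main}}

There is nothing to prove if $n=1$ or $x\le0$, so let $n\ge2$ and $x>0$. Since $P(\bm\lambda;\alpha,\beta,x)=P(\bm\lambda/s;\alpha,1,\beta x/s)$, we may take $\beta=s=1$.

\medskip\noindent\emph{Reduction to a density.}
For positive weights $\bm\nu$, put $Y=\sum_i\nu_iX_i$ and $F(\bm\nu)=\Pr(Y<x)$. Let $E_1,\ldots,E_n$ be standard exponentials, independent of each other and of the $X_i$. The density $p_{\alpha,v}$ of $vX_i$ satisfies $\partial_vp_{\alpha,v}=(\alpha/v)(p_{\alpha+1,v}-p_{\alpha,v})$. Now $F$ is the integral of $\prod_ip_{\alpha,\nu_i}(y_i)$ over the fixed bounded region $\{y_i>0,\ \sum_iy_i<x\}$. It is therefore smooth in $\bm\nu$, and with $\partial_j=\partial/\partial\nu_j$,
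\[
\partial_jF=\frac{\alpha}{\nu_j}\big[\Pr(Y+\nu_jE_j<x)-\Pr(Y<x)\big].
\]
For $1\le j<n$, let $f_j$ be the density of $Y+\nu_jE_j+\nu_{j+1}E_{j+1}$, and $L_j$ its Laplace transform. As a function of $x$, the bracket above is continuous and has transform
\[
\frac{(1+\nu_{j+1}z)-(1+\nu_jz)(1+\nu_{j+1}z)}{z}\,L_j(z)=-\nu_j(1+\nu_{j+1}z)L_j(z).
\]
Hence $\partial_jF=-\alpha(f_j+\nu_{j+1}f_j')(x)$. Symmetrically, $\partial_{j+1}F=-\alpha(f_j+\nu_jf_j')(x)$, and so
\begin{equation}\label{schur}
\partial_jF-\partial_{j+1}F=\alpha(\nu_j-\nu_{j+1})f_j'(x).
\end{equation}

Take $\bm\nu=(1-t)\bm\mu+t\bm\lambda$ with $0\le t<1$. Its coordinates are positive, non-increasing and sum to $1$. Summation by parts, with $S_j$ as in~\eqref{major}, gives
\begin{equation}\label{path}
\frac{d}{dt}F(\bm\nu)=\sum_{i=1}^n(\lambda_i-\mu_i)\partial_iF=\alpha\sum_{j=1}^{n-1}S_j(\nu_j-\nu_{j+1})f_j'(x).
\end{equation}
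The coefficients of the $f_j'(x)$ are non-negative. Also, $F(\bm\nu)\to P(\bm\lambda;\alpha,1,x)$ as $t\uparrow1$, because $\sum_i\lambda_iX_i$ has no atoms. It remains to show that $f_j'(x)\ge0$ in the lower tail and $f_j'(x)\le0$ in the upper tail. Theorem~\ref{mode} applies to $f_j$, with $a_j=a_{j+1}=\alpha+1$ and all other $a_i=\alpha$.

\medskip\noindent\emph{The lower tail.}
Here
\begin{equation}\label{low}
M-\theta=\alpha+\nu_j+\nu_{j+1}-\nu_1.
\end{equation}
This is at least $\alpha-1$, and it is at least $\alpha$ when $n=2$. By Theorem~\ref{mode}(i), $f_j'(x)\ge0$ in the stated ranges.

\medskip\noindent\emph{The upper tail.}
Put $\xi=\alpha+\frac12$ and $\kappa=\xi/(\alpha+1)$. For $v\ge0$,
\[
\frac{(\alpha+1)v}{\xi+v}\le\frac12+\kappa\Big(v-\frac12\Big),
\qquad
\frac{\alpha v}{\xi+v}\le\kappa v.
\]
The first inequality bounds a concave function by its tangent at $v=1/2$. The second follows from $\alpha(\alpha+1)\le\xi^2$. Use the first for $\nu_j$ and $\nu_{j+1}$, and the second for the other weights. For $x\ge\xi$, this gives
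\[
\sum_i\frac{a_i\nu_i}{x+\nu_i}\le\sum_i\frac{a_i\nu_i}{\xi+\nu_i}\le1+\kappa\Big(\sum_i\nu_i-1\Big)=1.
\]
By Theorem~\ref{mode}(ii), $f_j'(x)\le0$, which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{lower}}

Again take $\beta=s=1$, and set $S_0=0$. On the path used above, $\nu_1=\lambda_1-(1-t)S_1\le\lambda_1$, and
\[
\nu_j+\nu_{j+1}\ge\nu_{n-1}+\nu_n=\lambda_{n-1}+\lambda_n+(1-t)S_{n-2}\ge\lambda_{n-1}+\lambda_n.
\]
So the quantity in~\eqref{low} is at least $\alpha-\lambda_1+\lambda_{n-1}+\lambda_n$. The result follows from Theorem~\ref{mode}(i) and~\eqref{path}. \hfill$\blacksquare$

\end{document}
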